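# From Grönwall's Lemma to Sharp Separation Rates: How Long Heavy-Tailed SGD Follows Its Expected Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual information terms can be removed from generalization bounds for heavy-tailed SGD by comparing the learning dynamics with an expected dynamics, which uses the population risk and the same noise. The price is the distance between the two trajectories. For non-convex losses, the known bounds on this distance either grow like $e^{MT}$ or do not vanish with the sample size $n$. We show that, for $L$-Lipschitz and $M$-smooth losses and rotationally invariant $\alpha$-stable noise of scale $\sigma$, the worst-case exponential rate of separation is of order
$$\Gamma=\min\{M,\ M^{2-\alpha}(L/\sigma)^\alpha\}.$$
With a weight decay $m\ge C\Gamma$, the mean squared distance is $O(L^2/(m^2n))$ at all times and in every dimension. When $m\le c\Gamma$, we construct a loss whose trajectories separate in time $O(\log n)$. The constants $c,C$ depend only on $\alpha\in(0,2]$. The main tool is a dimension-free moment bound for stochastic flows, which for Gaussian noise is also independent of the smoothness constant. It yields trajectory, last-iterate and discrete-time guarantees.

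## 1 Introduction

A learning task is given by an unknown distribution $\mu_z$ on a space $\mathcal Z$ and a loss $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R$. The learner wants a small population risk, and observes the empirical risk of an i.i.d. sample $S=(z_1,\dots,z_n)$:
$$\mathcal R(w)=\mathbb E\,\ell(w,z),\qquad \widehat{\mathcal R}_S(w)=\frac1n\sum_{i=1}^n\ell(w,z_i).$$
Following observations of heavy tails in Stochastic Gradient Descent (SGD) [16], training is often modeled by
$$dW^S_t=-\nabla\widehat{\mathcal R}_S(W^S_t)\,dt+\sigma\,dL^\alpha_t,$$
where $L^\alpha$ is an $\alpha$-stable Lévy process.

The generalization gap along this trajectory can be bounded through its fractal dimension, at the cost of a mutual information term [17]. Dupuis and Viallard [7] removed that term by introducing the *expected dynamics* $Y$, in which $\mathcal R$ replaces $\widehat{\mathcal R}_S$ and the noise is unchanged. Informally, they proved
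$$\sup_{t\le T}\,(\mathcal R-\widehat{\mathcal R}_S)(W^S_t)\ \lesssim\ L\sup_{t\le T}|W^S_t-Y_t|+\sqrt{\frac{\dim Y([0,T])\,\log n}{n}}.$$
The first term on the right is their *geometric term*, and they gave two estimates for it. For $M$-smooth losses it is at most of order $e^{MT}/\sqrt n$, up to logarithms. Under dissipativity it is bounded uniformly in time, but their bound tends to zero with $n$ only for strongly convex losses. They asked for tighter bounds of the second kind, and for versions covering discrete dynamics and the last iterate.

Neither estimate benefits from the noise, which cancels in $W^S-Y$. Other work on heavy-tailed dynamics exploits the noise by comparing laws, through Wasserstein distances [15], entropy flows [6] or Rényi divergences [5]. Those bounds depend on the dimension and do not control the geometric term. Bounds that compare paths under shared randomness [9, 18] use Grönwall-type arguments and decaying step sizes in the non-convex case. Strong Gaussian noise is known to bring paths together when the drift is contracting outside a ball [8, 12], but a Lipschitz loss with weight decay need not have this property.

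In this work, we determine the worst-case growth rate of the geometric term up to constants. In Sec. 3, we show that the exponent $M$ can be replaced by a multiple of
$$\Gamma:=\min\{M,\ M^{2-\alpha}(L/\sigma)^\alpha\},\tag{1}$$
with no dependence on $d$. A weight decay of order $\Gamma$, which can be far smaller than $M$, then gives non-convex losses the time-uniform rates of strongly convex ones. In Sec. 4, we prove that both the exponent and this threshold are optimal. App. B treats minibatch SGD and anisotropic noise. The proofs are in App. C.

## 2 Setting and Notations

### 2.1 Learning Dynamics

Fix $\sigma>0$ and a weight decay $m\ge0$. The empirical and expected dynamics are
$$dW^S_t=-\big(\nabla\widehat{\mathcal R}_S(W^S_t)+mW^S_t\big)dt+\sigma\,dL^\alpha_t,\tag{2}$$
$$dY_t=-\big(\nabla\mathcal R(Y_t)+mY_t\big)dt+\sigma\,dL^\alpha_t.\tag{3}$$
They start from the same point. This point, the sample and the noise are independent. The equations of [7] correspond to $m=0$ and $\sigma=1$.

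**Assumption 1.** For every $z$, the function $\ell(\cdot,z)$ is $L$-Lipschitz and its gradient is $M$-Lipschitz. For every $w$, the function $\ell(w,\cdot)$ is integrable.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

### 2.2 Heavy-tailed Properties

The noise is rotationally invariant, with $\mathbb E\,e^{i\langle\xi,L^\alpha_t\rangle}=e^{-t|\xi|^\alpha}$ and $\alpha\in(0,2]$. The case $\alpha=2$ is Brownian.

The following heuristic explains (1). A gradient of size $L$ and slope $M$ varies over a length $L/M$, and the noise crosses this length in time $\tau=(L/(M\sigma))^\alpha$. If $M\tau\ll1$, a small displacement is multiplied by about $1\pm M\tau$ during each crossing. If the signs average out, it grows at rate $(M\tau)^2/\tau=\Gamma$. The difficulty is to prove this averaging for every loss, from every starting point, and uniformly in $d$.

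## 3 From Grönwall's Exponent to the Noise-Dependent Rate

Let $F$ be an $L$-Lipschitz function with $M$-Lipschitz gradient. Let $\varphi_t(x)$ solve (3) with $F$ in place of $\mathcal R$, starting from $x$.

**Theorem 1 (Dimension-free flow estimate).** *For every $\alpha\in(0,2]$ there is $\kappa_\alpha\ge1$ with the following property. For $p\ge2$, set $\lambda_p=\kappa_\alpha p\,\Gamma-m/2$. Then, for all $x,y\in\mathbb R^d$,*
$$\Big\|\sup_{t\ge0}e^{-\lambda_pt}\,|\varphi_t(x)-\varphi_t(y)|\Big\|_p\le6\,|x-y|.$$

For $\alpha=2$ we have $\Gamma\le L^2/\sigma^2$, so the resulting bound involves neither $d$ nor $M$.

The proof uses Zvonkin's change of variables [20]. Flow estimates for irregular drifts are known in fixed dimension, both for Brownian noise [11] and for stable noise [14]. The quantity $M^{2-\alpha}L^\alpha$ corresponds to the square of the Hölder seminorm of order $1-\alpha/2$, which is the regularity threshold in [14]. Da Prato et al. [3] used dimension-free Gaussian estimates to obtain pathwise uniqueness in Hilbert spaces from almost every initial point. Our key step is a Hilbert–Schmidt version of Davie's estimate [4] that holds from every initial point with an absolute constant (Lemma 1).

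We now bound the geometric term.

**Theorem 2 (Empirical and expected dynamics).** *Under Assumption 1, for $p\ge2$ and $T\ge0$,*
$$\|W^S_T-Y_T\|_p\le CL\sqrt{\frac pn}\int_0^Te^{\lambda_ps}\,ds.$$
*If $\lambda_p\ge0$, the same bound holds for $\|\sup_{t\le T}|W^S_t-Y_t|\|_p$. If $m\ge4\kappa_\alpha p\,\Gamma$, then*
$$\sup_{t\ge0}\|W^S_t-Y_t\|_p\le\frac{CL}m\sqrt{\frac pn},\qquad\Big\|\sup_{t\le T}|W^S_t-Y_t|\Big\|_p\le\frac{CL}m\sqrt{\frac pn}\,(mT)^{1/p}.$$

In this setting, the dissipative bound of [7] on the squared distance has a constant term of order $L^2/m^2$. For $m\ge8\kappa_\alpha\Gamma$, Theorem 2 gives $O(L^2/(m^2n))$ in expectation at each time. The same bound therefore holds for the time average that appears in their PAC-Bayesian theorem.

**Corollary 1 (Generalization).** *Suppose that Assumption 1 holds, that $m\ge8\kappa_\alpha\Gamma$, and that $\ell(w,z)-\mathcal R(w)$ is $\Sigma$-sub-Gaussian for every $w$.*

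*(i) Let $N$ be the number of balls of radius $1/(L\sqrt n)$ needed to cover $Y([0,T])$, and let $\Theta=e^2+mT/\zeta$. With probability at least $1-2\zeta$,*
$$\sup_{t\le T}(\mathcal R-\widehat{\mathcal R}_S)(W^S_t)\le\frac{CL^2}m\,\Theta^{4\kappa_\alpha\Gamma/m}\sqrt{\frac{\log\Theta}n}+\frac2{\sqrt n}+\Sigma\sqrt{\frac{2\log(N/\zeta)}n}.$$

*(ii) If $S$ and $S'$ differ in one point and share the same noise, then for every $t\ge0$,*
$$\|W^S_t-W^{S'}_t\|_2\le\frac{CL}{mn}.$$
*Consequently, $|\mathbb E(\mathcal R-\widehat{\mathcal R}_S)(W^S_t)|\le CL^2/(mn)$.*

**Remark 1.** When $m\ll M$, the regularized loss can have many local minima. For example, $\frac{L^2}M\cos(Mw_1/L)+\frac m2|w|^2$ has of order $M/m$ of them. The hypothesis is then a large-noise condition, $\sigma^\alpha\gtrsim M^{2-\alpha}L^\alpha/m$. The next section shows that this much noise is needed.

## 4 Optimality of the Rate and of the Threshold

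**Theorem 3 (Separation in logarithmic time).** *For every $\alpha\in(0,2]$ there is $c_\alpha>0$ with the following property. Let $L,M,\sigma>0$ and $0\le m\le c_\alpha\Gamma$, and set*
$$T_n=\frac{2\log n}{c_\alpha\Gamma}\quad\text{if }m=0,\qquad T_n=\frac{2\log n}{m}\quad\text{if }m>0.$$
*There are $\delta>0$ and a learning problem in dimension at most $9$, both independent of $n$, such that Assumption 1 holds and, from any fixed initial point,*
$$\mathbb P\Big(\frac1{T_n}\int_0^{T_n}|W^S_t-Y_t|^2\,dt\ge\delta\Big)\xrightarrow[n\to\infty]{}1.$$

Theorems 2 and 3 give two sharp statements.

- Without weight decay, the worst-case separation time is of order $(\log n)/\Gamma$.
- With weight decay, $\sup_t\mathbb E|W^S_t-Y_t|^2=O(1/n)$ for every loss if $m\ge8\kappa_\alpha\Gamma$. If $m\le c_\alpha\Gamma$, this quantity need not even tend to zero.

They also identify the role of the tail index. Fix $L$ and $\sigma$, and let $M\to\infty$. For $\alpha\le1$, Grönwall's exponent $M$ has the right order. For $1<\alpha<2$, the right order is $M^{2-\alpha}$. Only for Gaussian noise does the exponent stay bounded.

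Our examples are sums of weak waves. They use the mechanism by which isotropic Brownian flows of potential type are unstable above dimension four [1, 10]. The lower bound concerns the geometric term, and does not assert that these examples overfit.

## 5 Conclusion

We determined, up to constants depending on the tail index, how fast heavy-tailed dynamics can leave their expected dynamics, and how much weight decay prevents this. Three questions remain open here: the optimal constants, anisotropic noise with $\alpha\le1$, and noise whose law depends on the weights or the data.

## A Technical Background

### A.1 Gaussian Kicks

A *kick process* $N$ is a compound Poisson process of rate one with jumps $J=RG$. Here $G\sim\mathcal N(0,I_d)$, and $R\in[1,2]$ is an independent random scale.

For $\alpha<2$, the process $L^\alpha$ is a Brownian motion run by an independent $\alpha/2$-stable subordinator, a representation also used in [19]. Its jumps with Gaussian scale in $[r,2r]$ form an independent component. Hence, for every $r>0$,
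$$\sigma L^\alpha_t=rN_{t/\tau}+\Xi_t,\qquad\tau=k_\alpha(r/\sigma)^\alpha,\tag{4}$$
where $N$ is a kick process, $\Xi$ is independent of $N$, and $k_\alpha$ depends only on $\alpha$. By thinning, (4) also holds with any larger $\tau$.

### A.2 Hermite Expansions

Let $B$ be a standard Brownian motion and $H_sf(x)=\mathbb Ef(x+B_s)$. For bounded vector-valued $f,g$ and $s\le t$, Parseval's identity for Hermite polynomials reads
$$\mathbb E\langle f(x+B_s),g(x+B_t)\rangle=\sum_{k\ge0}\frac{s^k}{k!}\langle D^kH_sf(x),D^kH_tg(x)\rangle_{\rm HS}.\tag{5}$$
In particular,
$$\|DH_sf\|_{\rm HS}\le s^{-1/2}\|f\|_\infty,\qquad\|D^2H_sf\|_{\rm HS}\le\sqrt2\,s^{-1}\|f\|_\infty.\tag{6}$$

## B Additional Results

Consider minibatch SGD with injected stable noise and step size $\eta$, where $\eta m\le1/2$:
$$W_{k+1}=(1-\eta m)W_k-\eta\nabla\widehat{\mathcal R}_{B_k}(W_k)+\sigma\big(L^\alpha_{(k+1)\eta}-L^\alpha_{k\eta}\big).$$
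The batches $B_k$ are uniform subsets of indices of a fixed size, independent of the sample and the noise.

**Theorem 4 (Discrete dynamics).** *Let $\alpha<2$ and suppose that Assumption 1 holds. After enlarging $\kappa_\alpha$, Theorem 1 holds for the maps $W_0\mapsto W_k$, conditionally on the sample and the batches, with $t=k\eta$ and with $\Gamma+\eta M^2$ in place of $\Gamma$. If $m\ge8\kappa_\alpha(\Gamma+\eta M^2)$, then for samples differing in one point and shared randomness,*
$$\sup_k\mathbb E|W^S_k-W^{S'}_k|\le\frac{CL}{mn}.$$
*With full batches, $\sup_k\|W^S_k-Y_k\|_2\le CL/(m\sqrt n)$, where $Y_k$ is the recursion driven by $\mathcal R$.*

**Theorem 5 (Anisotropic noise).** *Let $1<\alpha<2$. After enlarging $\kappa_\alpha$, Theorems 1 and 2 and Corollary 1 hold for every strictly $\alpha$-stable process whose density $\varrho$ at time one satisfies $\int|\partial_e\varrho|\le1$ for all unit vectors $e$.*

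Every non-degenerate strictly stable process satisfies this condition after a rescaling, which is absorbed in $\sigma$. For i.i.d. coordinates the rescaling does not depend on $d$, because $(\int|\partial_e\varrho|)^2$ is at most the Fisher information of one coordinate.

## C Postponed Proofs

For the upper bounds, we may assume that the gradients are smooth with bounded derivatives. Indeed, mollification preserves $L$ and $M$, the solutions converge locally uniformly in time, and Fatou's lemma applies.

### C.1 Technical Lemmas

**Lemma 1.** *Let $0=s_0<\dots<s_N$ have gaps at least one, and let $f_j:\mathbb R^d\to\mathbb R^d$ be measurable with $|f_j|\le a_j$. For every $x$,*
$$\mathbb E\Big\|\sum_jDH_1f_j(x+B_{s_j})\Big\|_{\rm HS}^2\le\Big(\sum_j\frac{a_j}{\sqrt{j+1}}\Big)^2+8\sum_ja_j^2.$$

**Proof.** Put $t_j=s_j+1$ and $\beta_{j,k}=(t_j^k/k!)^{1/2}\|D^kH_{t_j}f_j(x)\|_{\rm HS}$. By (5), $\sum_k\beta_{j,k}^2\le a_j^2$. By (5) again, the left-hand side of the lemma is at most
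$$\sum_{k\ge0}\sum_{i,j}K_k(i,j)\,\beta_{i,k+1}\beta_{j,k+1},\qquad K_k(i,j)=(k+1)\frac{\min(s_i,s_j)^k}{(t_it_j)^{(k+1)/2}}.$$
The term $k=0$ gives the first term of the bound, since $t_j\ge j+1$.

Let $k\ge1$. The intervals $(s_i,t_i)$ are disjoint, so
$$\sum_{i\le j}s_i^kt_i^{-k/2-1}\le\int_0^{t_j}s^{k/2-1}ds=\frac2kt_j^{k/2},$$
$$s_j^k\sum_{i>j}t_i^{-k/2-1}\le t_j^k\int_{t_j}^\infty s^{-k/2-1}ds=\frac2kt_j^{k/2}.$$
Thus $\sum_iK_k(i,j)t_i^{-1/2}\le8t_j^{-1/2}$. By Schur's test, the symmetric matrix $K_k$ has norm at most $8$. Summing over $k$ finishes the proof. ∎

Let $(\Phi_{s,t})_{0\le s\le t\le T}$ be a deterministic flow of smooth maps, generated either by an ordinary differential equation or by finitely many maps applied at fixed times. Assume that
$$|\Phi_{s,t}(x)-x|\le\epsilon(1+t-s),\qquad\|D\Phi_{s,t}(x)-I\|\le e^{\epsilon(1+t-s)}-1.\tag{7}$$
Let $X$ follow this flow and also receive the jumps of a kick process $N$. Let $v_t$ be the derivative of $X_t$ with respect to $X_0$ in a fixed unit direction.

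**Proposition 1.** *There is an absolute $c_0>0$ such that, if $p\ge2$ and $\theta:=p\epsilon\sqrt{1+T}\le c_0$, then*
$$\mathbb E|v_T|^p\le\tfrac32,\qquad\mathbb E\sup_{t\le T}|v_t|^p\le8.$$

**Proof.** Write $Pf=\mathbb Ef(\cdot+J)$ and $Q_t=e^{t(P-I)}$.

**Step 1: change of variables.** Define $u_t$ by $x+u_t(x)=\mathbb E[X_T\mid X_t=x]$. By (7), $u$ is bounded and $U:=\sup_{t,x}\|Du_t(x)\|$ is finite. Conditioning on the first kick gives
$$\mathrm{id}+u_t=e^{-(T-t)}\Phi_{t,T}+\int_t^Te^{-(s-t)}(\mathrm{id}+Pu_s)\circ\Phi_{t,s}\,ds.\tag{8}$$
Split $u=w+g$, where $w_t=\int_t^Te^{-(s-t)}Pu_s\,ds$. Then
$$g_t=e^{-(T-t)}(\Phi_{t,T}-\mathrm{id})+\int_t^Te^{-(s-t)}\big[\Phi_{t,s}-\mathrm{id}+(Pu_s)\circ\Phi_{t,s}-Pu_s\big]ds.$$
The map $Pu_s$ is $U$-Lipschitz. So is $DPu_s$, by (6) applied to the directional derivatives of $u_s$. Hence (7) gives $|g_t|+\|Dg_t\|\le C\epsilon(1+U)$.

Differentiating the definition of $w$ gives $\partial_tw+(P-I)w=-Pg$ and $w_T=0$. Therefore
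$$w_t=\int_t^TQ_{s-t}Pg_s\,ds.$$
The operator $Q_rP$ is a mixture of heat operators $H_s$ with $s\ge1+\mathrm{Poisson}(r)$, and $\mathbb E(1+\mathrm{Poisson}(r))^{-1}\le1/r$. By (6),
$$\|Dw_t\|_{\rm HS}+\|D^2w_t\|_{\rm HS}\le C\epsilon\sqrt T\,(1+U).$$
Thus $U\le C\epsilon\sqrt{1+T}(1+U)$. For small $c_0$, we conclude that
$$pU\le C\theta,\qquad|g_t|+\|Dg_t\|\le C\epsilon,\qquad\|D^2w_t\|_{\rm HS}\le1.\tag{9}$$

**Step 2: a martingale.** Let $Z_t=(I+Du_t(X_t))v_t$, so that $Z_T=v_T$. Evaluating (8) along the flow and differentiating shows that, between kicks,
$$\dot Z_t=-(PDu_t-Du_t)(X_t)\,v_t.$$
Hence $Z$ is a martingale, equal to $Z_0$ plus the compensated sum of its jumps $[Du_t(X_{t-}+J)-Du_t(X_{t-})]v_t$.

By (9), these jumps have norm at most $|Z_{t-}|/p$ when $c_0$ is small. Their second moment is at most $C(\epsilon^2+q_t(X_{t-}))|Z_{t-}|^2$, where
$$q_t(x)=\mathbb E\|Dw_t(x+J)-Dw_t(x)\|_{\rm HS}^2.$$
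For $|y|\le|z|/p$, Taylor's formula gives
$$|z+y|^{2p}-|z|^{2p}-2p|z|^{2p-2}\langle z,y\rangle\le Cp^2|z|^{2p-2}|y|^2.$$
Set $A_t=\int_0^tq_s(X_s)ds$. It follows that $|Z_t|^{2p}e^{-Cp^2(\epsilon^2t+A_t)}$ is a supermartingale. By Cauchy–Schwarz,
$$\mathbb E|Z_T|^p\le(1+U)^p\big(\mathbb E\,e^{Cp^2(\epsilon^2T+A_T)}\big)^{1/2}.\tag{10}$$

**Step 3: the process without drift.** Fix $(t,x)$ and put $X^0_s=x+N_s-N_t$. The process
$$Dw_s(X^0_s)+\int_t^sDPg_r(X^0_r)\,dr$$
is a matrix-valued martingale. Computing its quadratic variation and using $w_T=0$, we get
$$\mathbb E\int_t^Tq_s(X^0_s)ds\le\mathbb E\Big\|\int_t^TDPg_s(X^0_s)ds\Big\|_{\rm HS}^2.$$
Since $R\ge1$, we can write $Pg_s=H_1\tilde g_s$ with $|\tilde g_s|\le C\epsilon$. Condition on the times and scales of the kicks. They cut $[t,T]$ into intervals $I_0,I_1,\dots$. Lemma 1 applies with
$$s_j=R_1^2+\dots+R_j^2,\qquad f_j=\int_{I_j}\tilde g_s\,ds,\qquad a_j=C\epsilon|I_j|.$$

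Let $\mathsf n_s$ count the kicks in $(t,s]$. Let $\mathsf a_s$ be the time elapsed since the last of them, or since $t$ if there is none. It is stochastically dominated by a standard exponential variable. We have
$$\mathbb E\sum_j|I_j|^2=2\,\mathbb E\int_t^T\mathsf a_s\,ds\le2T,\qquad\Big\|\sum_j\frac{|I_j|}{\sqrt{j+1}}\Big\|_2\le\int_t^T\|(1+\mathsf n_s)^{-1/2}\|_2\,ds\le2\sqrt T.$$
Consequently,
$$\mathbb E\int_t^Tq_s(X^0_s)ds\le C\epsilon^2T.\tag{11}$$

**Step 4: restoring the drift.** Start $X$ from $(t,x)$. Let $\bar X_s$ be its position just after the last kick, with $\bar X_s=x$ before the first one. By (7), $|X_s-\bar X_s|\le\epsilon(1+\mathsf a_s)$, so
$$\mathbb E\int_t^T|X_s-\bar X_s|^2ds\le5\epsilon^2T.\tag{12}$$
Given the times and scales, $\bar X$ is a Gaussian walk whose steps have the predictable means $X_{s-}-\bar X_{s-}$. The chain rule for relative entropy and (12) give
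$$\mathrm{KL}\big(\mathrm{Law}(\bar X)\,\|\,\mathrm{Law}(X^0)\big)\le\tfrac52\epsilon^2T.$$
By Pinsker's inequality, the total variation distance is at most $1/8$ for small $c_0$.

By (9), $\sqrt{q_s}$ is $2$-Lipschitz, so $q_s(X_s)\le2q_s(\bar X_s)+8|X_s-\bar X_s|^2$. Combining this with (11), (12) and Markov's inequality gives a number $a=C\epsilon^2T$ such that, from every $(t,x)$,
$$\mathbb P\Big(\int_t^Tq_s(X_s)ds>a\Big)\le\frac12.$$
Since $A$ is continuous, the strong Markov property yields $\mathbb P(A_T>ka)\le2^{-k}$, as in the John–Nirenberg argument.

As $p^2a\le C\theta^2$ and $pU\le C\theta$, the right-hand side of (10) tends to one as $\theta\to0$, uniformly in all other parameters. This proves the first bound. Doob's inequality then gives
$$\mathbb E\sup_{t\le T}|v_t|^p\le4(1-U)^{-p}\,\mathbb E|Z_T|^p\le8$$
for small $c_0$. ∎

### C.2 Proof of Theorem 1

Let $v_t=D\varphi_t(x)v$ with $|v|=1$. By integration along the segment from $x$ to $y$, it suffices to prove
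$$\Big\|\sup_{t\ge0}e^{-\lambda_pt}|v_t|\Big\|_p\le6.\tag{13}$$
Grönwall's lemma gives $|v_t|\le e^{(M-m)t}$. This settles the case $\Gamma=M$, so assume $\Gamma=M^{2-\alpha}(L/\sigma)^\alpha$.

Consider a window $[0,h]$ with $mh\le2$. The process $e^{mt}\varphi_t(x)$ has drift $-e^{mt}\nabla F(e^{-mt}\,\cdot)$, which is bounded by $e^2L$ and is $M$-Lipschitz. Its noise $\sigma\int_0^te^{ms}dL^\alpha_s$ has instantaneous characteristic exponent $e^{\alpha mt}\sigma^\alpha|\xi|^\alpha$. It therefore has the law of $\sigma L^\alpha$ plus an independent process. We condition on that process and subtract it. This only translates the drift at each time, and preserves both bounds.

**Case 1: $\alpha<2$.** Apply (4) with $r=L/M$, and remove $\Xi$ in the same way. Measure length in units of $r$ and time in units of $\tau$. Then (7) holds with $\epsilon=e^2M\tau$, and $M^2\tau=k_\alpha\Gamma$.

If $p\epsilon>c_0/2$, then $M\le Ck_\alpha p\Gamma$, and Grönwall's bound again proves (13). Otherwise, Proposition 1 applies with
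$$h=\min\Big\{\frac2m,\ \frac{c_0^2\tau}{2p^2\epsilon^2}\Big\}=\min\Big\{\frac2m,\ \frac{c}{k_\alpha p^2\Gamma}\Big\}.$$
It gives, uniformly in $x$ and $v$,
$$\mathbb E|e^{mh}v_h|^p\le\tfrac32,\qquad\mathbb E\sup_{t\le h}|e^{mt}v_t|^p\le8.\tag{14}$$

**Case 2: $\alpha=2$.** Replace $\sigma L^2_t$ by $rN_{t/\tau}$, where $R=1$, $\tau=r^2/(2\sigma^2)$ and $r\le L/M$. Now (7) holds with $\epsilon=e^2L\tau/r$. As $r\to0$, we have $\epsilon\to0$, while $\epsilon^2/\tau=e^4\Gamma/2$. Thus (14) holds for small $r$, with $h=\min\{2/m,c/(p^2\Gamma)\}$. Both functionals in (14) are bounded and continuous in the driving path. Donsker's theorem transfers (14) to Brownian noise.

In both cases, the Markov property and (14) give
$$\mathbb E\sup_{t\ge0}2^{-t/h}|e^{mt}v_t|^p\le8\sum_{j\ge0}(3/4)^j=32.$$
For large enough $\kappa_\alpha$, we have $(\log2)/(ph)\le m/2+\kappa_\alpha p\Gamma$. Since $32^{1/p}\le6$, this proves (13). ∎

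### C.3 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Let $\varphi^S_{s,t}$ be the flow of (2), and put $E_S=\nabla\widehat{\mathcal R}_S-\nabla\mathcal R$. After subtracting the noise, both dynamics are ordinary differential equations. Differentiating $s\mapsto\varphi^S_{s,t}(Y_s)$ gives the Alekseev–Gröbner formula
$$Y_t-W^S_t=\int_0^tD\varphi^S_{s,t}(Y_s)\,E_S(Y_s)\,ds.$$
Hence
$$|W^S_t-Y_t|\le\int_0^te^{\lambda_p(t-s)}K_s\,ds,\qquad K_s=\sup_{t\ge s}e^{-\lambda_p(t-s)}|D\varphi^S_{s,t}(Y_s)E_S(Y_s)|.\tag{15}$$
Conditioning on $S$ and on the past up to time $s$, (13) gives $\|K_s\|_p\le6\|E_S(Y_s)\|_p$.

For fixed $w$, the variable $|E_S(w)|$ has mean at most $L/\sqrt n$ and bounded differences $2L/n$. McDiarmid's inequality gives $\|E_S(w)\|_p\le CL\sqrt{p/n}$. Since $Y_s$ is independent of $S$, we obtain $\|K_s\|_p\le CL\sqrt{p/n}$.

Minkowski's inequality in (15) proves the bounds at a fixed time. When $\lambda_p\ge0$, the integral in (15) is nondecreasing in $t$, which gives the first bound on the supremum. When $m\ge4\kappa_\alpha p\Gamma$, we have $\lambda_p\le-m/4$, and Hölder's inequality gives
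$$\sup_{t\le T}|W^S_t-Y_t|^p\le(4/m)^{p-1}\int_0^TK_s^p\,ds.$$
Taking expectations proves the last bound. ∎

**Proof of Corollary 1.** For (i), we follow [7]. The function $\mathcal R-\widehat{\mathcal R}_S$ is $2L$-Lipschitz. Its supremum along $W^S$ is therefore at most the sum of $2L\sup_{t\le T}|W^S_t-Y_t|$, of $2/\sqrt n$, and of its maximum over the centers of the cover. These centers are independent of $S$, so a union bound controls the maximum. For the distance, apply Theorem 2 and Markov's inequality with $p=\min\{\log\Theta,\ m/(4\kappa_\alpha\Gamma)\}\ge2$.

For (ii), apply (15) with $p=2$ and with $W^{S'}$ in place of $Y$. The two drifts differ by at most $2L/n$, which gives the stability bound. Now let $S'$ replace $z_i$ by an independent copy, as in [2]. The variable $\mathcal R(W^{S'}_t)-\ell(W^{S'}_t,z_i)$ has mean zero. It differs from $\mathcal R(W^S_t)-\ell(W^S_t,z_i)$ by at most $2L|W^S_t-W^{S'}_t|$. Averaging over $i$ finishes the proof. ∎

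### C.4 Proof of Theorem 3

We first take $\sigma=1$. Let $V=\epsilon U+\frac m2|x|^2$, where $U$ is a smooth function with bounded derivatives, and let $\mathcal A=-(-\Delta)^{\alpha/2}$. The position and its tangent vector have generator $\mathcal L=\mathcal L_0+\epsilon\mathcal L_1$, where
$$\mathcal L_0=\mathcal A_x-m\,x\cdot\nabla_x-m\,v\cdot\nabla_v,\qquad\mathcal L_1=-\nabla U\cdot\nabla_x-(\nabla^2U\,v)\cdot\nabla_v.$$

Call a smooth function $f(x,v)$, defined for $v\ne0$, *expanding at rate $\gamma>0$* if:

- $\mathcal Lf\ge\gamma$ everywhere;
- $f(x,tv)=f(x,v)+\log t$ for $t>0$;
- for some finite $C$, we have $|f(x+z,v)-f(x,v)|\le C\log(1+|z|)$ and $\|\nabla_x^2f\|+|v||\nabla_vf|\le C$.

**Lemma 2.** *Suppose that such a function exists. Let $z$ be uniform on $\{-1,1\}$ and set*
$$\ell(w,z)=\epsilon U(w)+z\big(\epsilon\,\partial_1U(w)+mw_1\big).\tag{16}$$
*Then the conclusion of Theorem 3 holds with $T_n=2\gamma^{-1}\log n$.*

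**Proof.** Constants here may depend on $V$ and $f$, but not on $n$. With probability tending to one, the sample mean satisfies $n^{-2/3}\le|\bar z|\le n^{-1/3}$. Fix such a sample.

Let $\mathbf e_1$ be the first basis vector. The empirical drift is
$$-\nabla V(w)-\bar z\,\nabla\partial_1V(w)=-\nabla V(w+\bar z\mathbf e_1)+O(\bar z^2).$$
Thus the continuous process $D_t=W^S_t+\bar z\mathbf e_1-Y_t$ satisfies $|D_0|=|\bar z|$ and
$$\dot D_t=-\nabla^2V(Y_t)D_t+r_t,\qquad|r_t|\le C\min\{|D_t|,|D_t|^2\}+C\bar z^2.$$
Stop at the first time $\varsigma$ when $|D_t|=|\bar z|^{3/2}$. Up to that time, Itô's formula gives
$$f(Y_t,D_t)=f(Y_0,D_0)+\int_0^tb_s\,ds+\mathcal M_t,$$
where $\mathcal M$ is a martingale with $\langle\mathcal M\rangle_t\le Ct$, and
$$b_s\ge\gamma-C\min\{1,|D_s|\}-C|\bar z|^{1/2}.$$
So $b_s\ge-C$ always. There is also $\delta_1>0$ such that, for large $n$, $b_s\ge\gamma/2$ whenever $|D_s|\le\delta_1$.

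In probability, $\sup_{t\le T_n}|\mathcal M_t|=O(\sqrt{\log n})$ and $\sup_{t\le T_n}\log(2+|Y_t|)=O(\log\log n)$. Also $|f(x,v)-\log|v||\le C\log(2+|x|)$. With probability tending to one, we therefore have, uniformly for $t\le T_n\wedge\varsigma$,
$$\log|D_t|=\log|\bar z|+\int_0^tb_s\,ds+o(\log n).\tag{17}$$

Suppose that $\varsigma\le T_n$. Between the last earlier time at which $|D|=|\bar z|$ and $\varsigma$, we have $b\ge0$, while $\log|D|$ falls by at least $\frac16\log n$. This contradicts (17), so $\varsigma>T_n$.

Since $|D_{T_n}|\le1+CT_n$, (17) now gives $\int_0^{T_n}b_s\,ds\le(\frac23+o(1))\log n$. On the other hand,
$$\int_0^{T_n}b_s\,ds\ge\log n-C\,\mathrm{Leb}\{s\le T_n:|D_s|>\delta_1\}.$$
So $|D_s|>\delta_1$ during a fixed positive fraction of $[0,T_n]$. At those times, $|W^S_s-Y_s|\ge\delta_1/2$ for large $n$. ∎

We build expanding functions by the perturbed test function method [13]. For the rest of this subsection, constants depend only on $\alpha$.

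**Lemma 3.** *There are $K,C,\epsilon_0>0$ with the following property. For $0<\epsilon\le\epsilon_0$ and $m\in\{0,\epsilon^2/K\}$, there is a function $U$ in dimension at most $9$, with derivatives of orders one to three bounded by $C$, that admits an expanding function at rate $\epsilon^2/K$.*

**Proof.** Let $\mathcal E=\{e\in\{\pm8^{-1/2}\}^8:e_1>0\}$. For every unit vector $u\in\mathbb R^8$, the second and fourth moments of Rademacher sums give
$$\frac1{|\mathcal E|}\sum_{e\in\mathcal E}\big(\langle e,u\rangle^2-2\langle e,u\rangle^4\big)\ge\frac18-\frac6{64}=\frac1{32}.\tag{18}$$
For a vector $\xi$, let $B_\xi=\langle\xi,v\rangle\,\xi\cdot\nabla_v$. A direct computation gives
$$(B_\xi^2-|\xi|^2B_\xi)F=\langle\xi,v\rangle^2\,\nabla_v^2F(\xi,\xi).\tag{19}$$

**Case 1: $m=0$.** On $\mathbb R^8$, take $U=\sum_{e\in\mathcal E}\cos\theta_e$ with $\theta_e=\langle e,x\rangle$, and $F=\log|v|$. For a trigonometric polynomial $g$ in $x$ with no constant term, put $g^\sharp=(-\mathcal A)^{-1}g$. Then
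$$g_1:=\mathcal L_1F=\sum_e\cos\theta_e\,B_eF,\qquad g_1^\sharp=g_1,$$
and
$$\mathcal L_1g_1^\sharp=\sum_{e,e'}\big(\cos\theta_{e'}\cos\theta_e\,B_{e'}B_eF-\sin\theta_{e'}\sin\theta_e\,\langle e,e'\rangle B_eF\big).\tag{20}$$
Only the pairs $e=e'$ contribute a constant term in $x$. By (19), this term equals
$$\mathcal KF=\frac12\sum_e\big(\langle e,u\rangle^2-2\langle e,u\rangle^4\big),\qquad u=v/|v|,$$
and it is at least $2$ by (18). Let $g_3$ be the rest of (20). The function $f=F+\epsilon g_1^\sharp+\epsilon^2g_3^\sharp$ satisfies
$$\mathcal Lf=\epsilon^2\mathcal KF+O(\epsilon^3)\ge\epsilon^2$$
for small $\epsilon$. It is therefore expanding at rate $\epsilon^2/K$ for any $K\ge1$.

**Case 2: $m=\epsilon^2/K$.** Weight decay moves the process radially across fixed plane waves, so we use phases that are constant along rays.

Let $\rho=m^{-1/\alpha}$, so that $\rho^{-2}\le m$ for $m\le1$. Write $y=x/\rho=(y',y_9)\in\mathbb R^9$ and set
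$$\phi_e(y)=\langle e,y'\rangle/y_9,\qquad\xi_e=\nabla\phi_e,\qquad U(x)=\chi(y)\sum_{e\in\mathcal E}\cos(\rho\phi_e(y)).$$
Here $0\le\chi\le1$ is a nonzero smooth cutoff, supported in a small ball around $y_*=(0,1)$. We have $\xi_e(y)\perp y$ and $\xi_e(y_*)=(e,0)$. The derivatives of $U$ are bounded uniformly in $\rho\ge1$.

*Averaging.* Call a *wave* the real part of a finite sum of terms $a(y,v)\exp(i\rho\phi_e(y))$ with $e\in\mathbb R^8\setminus\{0\}$. The amplitudes $a$ are required to be smooth, independent of $\rho$, supported in $\operatorname{supp}\chi$, and homogeneous of degree zero in $v$. For a wave $g$, define $g^\sharp$ by dividing each amplitude by $|\xi_e|^\alpha$. We claim that there is a wave $g'$ such that, uniformly in $(x,v)$,
$$\mathcal L_0g^\sharp=-g+\rho^{-1}g'+O(m).\tag{21}$$

The weight decay contributes $O(m)$, because $y\cdot\nabla\phi_e=0$. In the variable $y$, the operator $\mathcal A_x$ is the Fourier multiplier $-|\eta/\rho|^\alpha$. Since $\nabla\phi_e\ne0$, integration by parts shows that the Fourier transform of $a\exp(i\rho\phi_e)$ is $O((\rho+|\eta|)^{-N})$, for every $N$, outside an annulus $c\le|\eta|/\rho\le C$. Up to an error $O(\rho^{-2})$, we may thus replace $|\cdot|^\alpha$ by a smooth compactly supported function that agrees with it on this annulus. The operator then acts as
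$$-\int k(z)\,a(y-z/\rho,v)\exp\big(i\rho\phi_e(y-z/\rho)\big)\,dz,$$
with a fixed Schwartz function $k$. A Taylor expansion in $1/\rho$, with remainder $O(\rho^{-2})$, proves (21).

Let $F(y,v)$ be a fixed smooth function with $F(y,tv)=F(y,v)+\log t$. Then
$$\mathcal L_1F=g_1+\rho^{-1}g_2+O(\rho^{-2}),\qquad g_1=\chi\sum_e\cos(\rho\phi_e)B_{\xi_e}F,$$
where $g_2$ is a wave. The computation (19)–(20) gives $\mathcal L_1g_1^\sharp=\mathcal KF+g_3+O(\rho^{-1})$, where $g_3$ is a wave and
$$\mathcal KF=\frac{\chi^2}2\sum_{e\in\mathcal E}|\xi_e|^{-\alpha}\langle\xi_e,v\rangle^2\,\nabla_v^2F(\xi_e,\xi_e).$$
Define
$$f=F+\epsilon g_1^\sharp+\epsilon\rho^{-1}(g_1'+g_2)^\sharp+\epsilon^2g_3^\sharp.$$
Using (21) and $\epsilon^2=Km$, we obtain, for fixed $F$ and $K$,
$$\mathcal Lf=m\big(\bar{\mathcal L}F+K\mathcal KF\big)+O(m^{3/2}),\qquad\bar{\mathcal L}=\mathcal A_y-y\cdot\nabla_y-v\cdot\nabla_v.\tag{22}$$
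It remains to choose $F$ and $K$ so that $\bar{\mathcal L}F+K\mathcal KF\ge2$.

*Growth on the support of $\chi$.* For $0<\beta\le1$, put $u=v/|v|$ and
$$s^2=|y|^2-\langle y,u\rangle^2,\qquad Q=s^2+\beta^2(1+|y|^2),\qquad F_0=\log|v|+\tfrac12\log Q.$$
In the estimates below, $c$ does not depend on $\beta$.

We have $Q=y^\top\Lambda y+\beta^2$ with $\Lambda=(1+\beta^2)I-uu^\top$. Hence
$$\Delta_yF_0=\frac{\operatorname{tr}\Lambda}{Q}-\frac{2|\Lambda y|^2}{Q^2}\ge\frac6Q.$$
The spherical means of $F_0$ therefore exceed its value at the center, so $\mathcal A_yF_0\ge0$ everywhere.

Suppose that $y\in\operatorname{supp}\chi$ and $s\le\beta$. Then $\Delta_yF_0\ge c\beta^{-2}$ on the ball of radius $\beta$ around $y$. For radii $r\le\beta$, the spherical means exceed the central value by at least $c(r/\beta)^2$. This gives $\mathcal A_yF_0\ge c\beta^{-\alpha}$.

Next, for $y\in\operatorname{supp}\chi$, let $u^\perp$ be the projection of $u$ on $y^\perp$, and set
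$$\omega=\Big(\frac{|y|^2+\beta^2(1+|y|^2)}Q\Big)^{1/2}u^\perp.$$
Then $s^2/Q\le|\omega|^2\le1$. For $\xi\perp y$,
$$\langle\xi,v\rangle^2\,\nabla_v^2F_0(\xi,\xi)=|\xi|^2\langle\xi,\omega\rangle^2-2\langle\xi,\omega\rangle^4.$$
If the support of $\chi$ is small enough, (18) and continuity in $y$ give $\mathcal KF_0\ge c\chi^2|\omega|^2$. This is nonnegative, and it is at least $c\chi^2$ when $s\ge\beta$.

Finally, $(y\cdot\nabla_y+v\cdot\nabla_v)F_0\le2$. For any prescribed $A>0$, choosing $\beta$ small and $K$ large therefore ensures
$$\bar{\mathcal L}F_0+K\mathcal KF_0\ge A\chi^2-2.\tag{23}$$

*Growth everywhere.* Let $\bar P_tg(y)=\mathbb Eg(e^{-t}y+O_t)$ be the stable Ornstein–Uhlenbeck semigroup, where $O_t=\int_0^te^{-s}dL^\alpha_s$. Put $\bar\chi=\mathbb E\chi^2(O_\infty)>0$ and
$$G(y)=\int_0^\infty\big[\bar P_t\chi^2(y)-\bar P_t\chi^2(0)\big]dt.$$
The derivatives of order $j\ge1$ of the integrand are $O(e^{-jt})$, and its fractional Laplacian is $O(e^{-\alpha t})$. So $G$ is smooth with bounded derivatives, and
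$$|G(y+z)-G(y)|\le C\log(1+|z|),\qquad\bar{\mathcal L}G=\int_0^\infty\partial_t\bar P_t\chi^2\,dt=\bar\chi-\chi^2.$$

Take $A=4/\bar\chi$ and $F=F_0+AG$. By (23), $\bar{\mathcal L}F+K\mathcal KF\ge2$. Then (22) gives $\mathcal Lf\ge m$ for small $\epsilon$. The regularity conditions follow from $\beta^2\le Q/(1+|y|^2)\le2$ and the bounds on $G$. ∎

**Proof of Theorem 3.** Measure length in units of $r=\min\{L/M,\sigma M^{-1/\alpha}\}$ and time in units of $\tau=(r/\sigma)^\alpha$. Put $\bar\epsilon=M\tau\le1$, so that $\Gamma\tau=\bar\epsilon^2$. In these units, the noise scale is one and the weight decay is $m\tau$. Any loss whose Lipschitz and smoothness constants are at most $\bar\epsilon$ in these units satisfies Assumption 1 in the original ones.

Choose $\epsilon^2=Kc_\alpha\bar\epsilon^2$ if $m=0$, and $\epsilon^2=Km\tau$ otherwise. In both cases, $\epsilon\le\sqrt{Kc_\alpha}\,\bar\epsilon$. For small $c_\alpha$, Lemma 3 applies, and both constants of the loss (16) are at most $C\epsilon\le\bar\epsilon$. In the original units, the rate is $c_\alpha\Gamma$ in the first case and $m$ in the second. Lemma 2 concludes the proof. ∎

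### C.5 Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Follow Case 1 of App. C.2 for the process $(1-\eta m)^{-k}W_k$. On a window with $mh\le2$, the scaling factor lies in $[1,e^4]$. Each gradient step then moves a point by at most $e^4\eta L$, and its derivative is within $2\eta M$ of the identity.

Apply step $k$ at time $k\eta$, and let the noise accumulate until the next step. Use (4) with $r=L/M$ and $\tau=k_\alpha(r/\sigma)^\alpha+\eta$. An interval of length $t$ contains at most $(t+\tau)/\eta$ steps, so (7) holds with $\epsilon=e^4M\tau$.

If $\Gamma=M$ or $p\epsilon>c_0/2$, the bound $(1-\eta m+\eta M)^k\le e^{(M-m)k\eta}$ suffices. Otherwise, the window of App. C.2 has length at least $2\eta$. Rounding it down to a multiple of $\eta$ loses at most a factor two, which still gives $(\log2)/(ph)\le m/2+\kappa_\alpha p(\Gamma+\eta M^2)$. This proves the flow estimate.

For the two consequences, replace one recursion by the other one step at a time, and apply the flow estimate to each replacement. For neighboring samples, the discrepancy at one step has mean at most $2\eta L/n$. For the expected recursion with full batches, its $L^2$ norm is $\eta\|E_S(Y_j)\|_2\le\eta L/\sqrt n$. Summing with the weights $6e^{-m\eta(k-j-1)/4}$ gives both bounds. ∎

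**Proof of Theorem 5.** Constants depend on $\alpha$. Follow App. C.2 with $r=L/M$ and $\tau=(r/\sigma)^\alpha$, keeping the whole stable process instead of extracting kicks. It suffices to prove the conclusion of Proposition 1 for
$$dX_t=b_t(X_t)dt+dL^\alpha_t,\qquad|b_t|\le\epsilon,\quad\|Db_t\|\le\epsilon.$$

Let $P_t$ and $\nu$ be the semigroup and Lévy measure of the noise, which has mean zero. The function $u_t(x)=\mathbb E[X_T\mid X_t=x]-x$ is smooth in $x$ with bounded derivatives. By Duhamel's formula,
$$u_t=\int_t^TP_{s-t}g_s\,ds,\qquad g=(I+Du)b.$$
Put $U=\sup_{t,x}(\|Du\|+\|D^2u\|)$ and $\psi(t)=\min\{1,t^{-1/\alpha}\}$. The hypothesis and scaling give $\|DP_th\|\le t^{-1/\alpha}\|h\|_\infty$. Since $|g|+\|Dg\|\le C\epsilon(1+U)$, we get
$$\|DP_tg\|\le C\epsilon(1+U)\psi(t),\qquad\|D^2P_tg\|\le C\epsilon(1+U)\,t^{-1/\alpha}\psi(t).$$
For $1<\alpha<2$, the second bound is integrable on $(0,\infty)$, and $\int_0^T\psi\le2\sqrt T$. Hence $pU\le C\theta$ when $\theta=p\epsilon\sqrt{1+T}$ is small.

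For bounded smooth $h$, the Itô isometry for the martingale $P_{t-s}h(x+L^\alpha_s)$ and Jensen's inequality give the reverse Poincaré inequality
$$t\int|P_th(x+z)-P_th(x)|^2\,\nu(dz)\le\|h\|_\infty^2.$$
Apply it at time $t/2$ to $h=(DP_{t/2}g)v$, and integrate with Minkowski's inequality:
$$\Big(\int|(Du_s(x+z)-Du_s(x))v|^2\nu(dz)\Big)^{1/2}\le C\epsilon|v|\int_0^\infty t^{-1/2}\psi(t)\,dt\le C\epsilon|v|.$$

By Itô's formula, $Z_t=(I+Du_t(X_t))v_t$ is again a compensated sum of jumps. Step 2 of Proposition 1 therefore gives (10), now without the term $A_T$. The two bounds of that proposition follow. The proofs in App. C.3 use the noise only through (13) and the independence of its increments, so they apply unchanged. ∎
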